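# A Short Proof of the Excess Mean Squared Error Formula for Empirical Bayes Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess mean squared error (XMSE) measures the second-order gain or loss of an empirical Bayes estimator against maximum likelihood. Ju, Wahlberg and Hjalmarsson expressed it as a sum of three components by means of six Taylor expansions. We obtain their formula, and the limit of every component, from one linearization. Tweedie's formula shows that the rescaled difference of the two estimators converges together with its first derivatives, after which the delta method applies. Stein's lemma is not needed. The original statement leaves its regularity conditions implicit and is false without them. We supply such conditions, show that none of those on the hyper-parameter estimator can be dropped, and verify them for the usual kernel-based regularized estimators.

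**Index Terms.** Empirical Bayes estimators, Excess mean squared error, Tweedie's formula, Delta method.

## I. Introduction

Empirical Bayes (EB) estimators are posterior means whose weighting (prior) function is tuned on the data [1]. They include the kernel-based regularized estimators of system identification [2]. To first order in the sample size $N$, their mean squared error (MSE) typically equals that of the maximum likelihood (ML) estimator, so the two must be compared at order $N^{-2}$.

Ju, Wahlberg and Hjalmarsson [3] named the resulting coefficient the excess MSE (XMSE). Their main result, [3, Theorem 2], computes it for a general weighting function and a general hyper-parameter estimator. The proof expands the log-likelihood, two integrands, a reciprocal, and then the estimator in each of its two arguments. The remainders are differentiated and averaged without bounds. The theorem has since been used to design Bayes estimators [4], [5], and its conclusions serve as the standing assumption of [6]. All references to [3] are to the arXiv version of March 2025.

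For a fixed weighting function, a shorter route is known. It combines Tweedie's formula [1], [7] with Stein's lemma [8] and the convergence of the marginal density to the prior, see [9, Lemma A.1]. This is the argument closest to ours, and we keep its first and last ingredients. Stein's lemma has also been applied to tuned estimators [10]. That route requires the tuned estimator to be weakly differentiable on the whole sample space, and passing to the limit requires global control of its derivative. Neither is available in general, since the minimizer of a nonconvex tuning criterion can jump.

In this paper, we replace Stein's lemma by the delta method [11, Chapter 3] and the unbiasedness of the ML estimator. Our contributions are as follows.

1. We derive all conclusions of [3, Theorem 2] from one linearization, applied to the estimated and to the frozen hyper-parameter. No result of [3] is used.
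2. We show that the assumptions listed in that theorem do not suffice, and we complete them. Our tail condition is necessary as well as sufficient.
3. We verify the conditions for regularized estimators tuned by the scaled EB, Stein's unbiased risk estimation (SURE) and generalized cross-validation (GCV) criteria.

Section II sets up the problem and gives the counterexamples. Section III states the results, and Section IV concludes. The proofs are in Appendix A, where Sections A.1–A.2 contain the entire proof of the theorem.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $f'$ for a Jacobian, $1_A$ for an indicator, and $\operatorname{sym}(M)=M+M^\top$. Limits are taken as $N\to\infty$, and bounds are asserted for all large $N$. The positive constants $K$ and $\delta$ do not depend on $N$ or the data and may change from line to line.

## II. Empirical Bayes Estimation in the Linear Gaussian Model

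### A. Maximum likelihood and empirical Bayes estimators

Consider $Y=\Phi\theta_0+E$ with $\Phi\in\mathbb R^{N\times n}$. For a finite impulse response model, $\Phi$ is the Toeplitz matrix of the inputs. This structure plays no role below.

**Assumption 1.** The order $n$ is fixed, $\Phi$ is deterministic with full column rank, and $E\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma^2>0$ known.

**Assumption 2.** $\Phi^\top\Phi/N\to\Sigma\succ0$.

Write $X=\hat\theta^{\rm ML}=(\Phi^\top\Phi)^{-1}\Phi^\top Y$. Then
$$
Z:=\sqrt N(X-\theta_0)\sim\mathcal N(0,C_N),\qquad C_N:=N\sigma^2(\Phi^\top\Phi)^{-1}\to C:=\sigma^2\Sigma^{-1}.
$$
As a function of $\theta$, the likelihood is proportional to $\varphi_N(X-\theta)$, where $\varphi_N$ is the density of $\mathcal N(0,C_N/N)$. Let $\pi(\theta|\eta)\ge0$, $\eta\in\mathcal D_\eta\subset\mathbb R^p$, be a possibly improper weighting function. The posterior mean is $\hat\theta^{\rm EB}(\eta)=X+g_N(X,\eta)/N$, where
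$$
g_N(x,\eta)=\frac{N\int(\theta-x)\varphi_N(x-\theta)\pi(\theta|\eta)\,d\theta}{m_N(x,\eta)},\qquad
m_N(x,\eta)=\int\varphi_N(x-\theta)\pi(\theta|\eta)\,d\theta. \tag{1}
$$
The EB estimator inserts a hyper-parameter estimator $\hat\eta=\hat\eta_N(X)$, at which (1) is assumed to be well defined.

**Assumption 3.** $\eta_N:=\hat\eta_N(\theta_0)\to\eta_\star$ and $\hat\eta_N'(\theta_0)\to D$.

Assumptions 1–3 are the hypotheses listed in [3, Theorem 2].

### B. Components of the MSE difference

Let $G=g_N(X,\hat\eta)$, and let $G_0=g_N(X,\eta_N)$ be its counterpart with the hyper-parameter frozen. Expanding the square gives
$$
\Delta_N:=N^2\big[\operatorname{MSE}(\hat\theta^{\rm EB}(\hat\eta))-\operatorname{MSE}(\hat\theta^{\rm ML})\big]
=\mathbb E\|G\|^2+2\sqrt N\,\mathbb E[Z^\top G], \tag{2}
$$
with $\Delta_N=\infty$ if $\mathbb E\|G\|^2=\infty$. The XMSE is $\lim\Delta_N$. Since $\mathbb EZ=0$, the four components defined in [3] read
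$$
\begin{aligned}
N\Upsilon_{\rm Bias}&=\mathbb EG_0,\\
N^2\Upsilon_{\rm Var}&=\operatorname{sym}\big(\sqrt N\,\mathbb E[G_0Z^\top]\big),\\
N^2\Upsilon_{\rm VarHPE}&=\operatorname{sym}\big(\sqrt N\,\mathbb E[(G-G_0)Z^\top]\big),\\
N^2\Upsilon_{\rm HOT}&=\mathbb E[GG^\top]-\mathbb EG_0\,(\mathbb EG_0)^\top .
\end{aligned} \tag{3}
$$
Put $g(\theta,\eta)=C\nabla_\theta\log\pi(\theta|\eta)$. Denote its value and partial Jacobians at $(\theta_0,\eta_\star)$ by
$$
b=C\,\frac{\partial\log\pi}{\partial\theta},\qquad
B_\theta=C\,\frac{\partial^2\log\pi}{\partial\theta\,\partial\theta^\top},\qquad
B_\eta=C\,\frac{\partial^2\log\pi}{\partial\theta\,\partial\eta^\top}.
$$
The formula of [3] is
$$
\operatorname{XMSE}=\|b\|^2+2\operatorname{Tr}(B_\theta C)+2\operatorname{Tr}(B_\eta DC). \tag{4}
$$

### C. Motivating example

Assumption 3 constrains $\hat\eta_N$ at a single point, whereas (2) is an average. It therefore cannot imply (4).

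**Example 1.** Take $n=1$, $\sigma^2=1$, $\Phi^\top\Phi=N$ and $\theta_0=0$, and let $\pi(\cdot|\eta)$ be the density of $\mathcal N(\eta,1)$. Then $G=\frac N{N+1}(\hat\eta-X)$ and
$$
\Delta_N=\Big(\frac N{N+1}\Big)^2\Big(\mathbb E\hat\eta^2+2\sqrt N\,\mathbb E[\hat\eta Z]-2-\frac1N\Big).
$$
The following estimators satisfy Assumption 3 with $\eta_\star=D=0$, so (4) predicts $-2$ for each.

- (a) For $\hat\eta=NX^3=Z^3/\sqrt N$, we get $\Delta_N\to4$.
- (b) For $\hat\eta=\sqrt N\,t_N^{-1}1_{\{Z>t_N\}}$ with $\Pr(Z>t_N)=1/N$, we have $\mathbb E\hat\eta^2=t_N^{-2}\to0$ and $\sqrt N\,\mathbb E[\hat\eta Z]\ge1$. Hence $\liminf\Delta_N\ge0$.
- (c) For $\hat\eta=e^{X^4}-1$, we get $\Delta_N=\infty$.

## III. Excess MSE From a Single Linearization

### A. Regularity conditions

The first condition provides the derivatives appearing in (4) and allows (1) to be differentiated under the integral sign.

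**Assumption 4.** There are open sets $\Theta\ni\theta_0$ and $\Omega\ni\eta_\star$ and a constant $c>0$ such that:

1. On $\Theta\times\Omega$, $\pi$ is positive, and $\pi$ and $\nabla_\theta\pi$ are continuously differentiable.
2. For almost every $\theta$, $\pi(\theta|\cdot)$ is continuously differentiable on $\Omega$, and
$$
\int e^{-c\|\theta\|^2}\sup_{\eta\in\Omega}\big(\pi(\theta|\eta)+\|\nabla_\eta\pi(\theta|\eta)\|\big)\,d\theta<\infty .
$$

This is weaker than the three derivatives and pointwise growth bounds imposed in the later paper [5, Assumption 4]. Away from $\theta_0$, the weighting function may have zeros, kinks, jumps and integrable poles.

**Assumption 5.**

1. $\hat\eta=\eta_N+D(X-\theta_0)+o_p(N^{-1/2})$.
2. $\sqrt N\min\{1,\|\hat\eta-\eta_N\|\}$ is bounded in $L^q$ for some $q>2$.

The first item is the linearization of $\hat\eta$ on which the proof in [3] tacitly relies. The second allows expectations to be taken in it.

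**Remark 1.** Suppose that the differentiability in Assumption 3 is uniform in $N$, in the sense that
$$
\hat\eta_N(x)=\eta_N+D(x-\theta_0)+o(\|x-\theta_0\|)\quad\text{as }(N,x)\to(\infty,\theta_0).
$$
Then $\min\{1,\|\hat\eta-\eta_N\|\}\le K\|X-\theta_0\|$, and Assumption 5 holds for every $q$. In particular, Assumption 5 adds nothing to Assumption 3 when the map $\hat\eta_N$ does not depend on $N$.

Fix $r\in(0,1)$ such that the closed balls of radius $3r$ about $\theta_0$ and $\eta_\star$ lie in $\Theta$ and $\Omega$. Let $U$ be the product of the concentric closed balls of radius $2r$. Define
$$
A=\{\|X-\theta_0\|+\|\hat\eta-\eta_N\|\le r\},\qquad \tau_N=\mathbb E\big[\|G\|^21_{A^c}\big].
$$
The tail term $\tau_N$ is the contribution of atypical data. The following lemma gives a simple condition under which it vanishes.

**Lemma 1.** Let Assumptions 1–4 hold, and let Assumption 5.2 hold for every $q$. Suppose that, for some $R>0$, the ratio
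$$
\kappa(\eta)=\frac{\int e^{-c\|\theta\|^2}\pi(\theta|\eta)\,d\theta}{\int_{\|\theta\|\le R}\pi(\theta|\eta)\,d\theta}
$$
satisfies $\kappa(\hat\eta)\le K$. Then $\tau_N\to0$.

### B. XMSE of an empirical Bayes estimator

**Theorem 1.** Under Assumptions 1–5, the following statements hold.

1. $g_N\to g$ and $g_N'\to g'$ uniformly on $U$.
2. $N\Upsilon_{\rm Bias}\to b$ and $N^2\Upsilon_{\rm Var}\to\operatorname{sym}(B_\theta C)$.
3. Formula (4) holds if and only if $\tau_N\to0$. In that case, $N^2\Upsilon_{\rm VarHPE}\to\operatorname{sym}(B_\eta DC)$ and $N^2\Upsilon_{\rm HOT}\to0$.

These statements contain every conclusion of [3, Theorem 2]. Item 1 at $x=\theta_0$ gives the three limits denoted there by $b_{\theta_0,\star}(\eta)$, $b'_{\theta_0,\star}(\eta)$ and $b'_{\eta,\star}(\eta)$. It does not involve $\hat\eta$, so it applies around any $\eta$ at which Assumption 4 holds. Items 2 and 3 give XBias, XVar, XVarHPE, the vanishing of the higher-order term, and the XMSE.

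**Remark 2.** None of the conditions on $\hat\eta$ can be dropped. In Example 1, estimator (a) violates only Assumption 5.1. Estimator (b) violates only Assumption 5.2, and it even satisfies that bound with $q=2$. In both cases $\tau_N\le\mathbb EG^2\to0$. By Remark 1, estimator (c) violates only $\tau_N\to0$.

**Remark 3.** The bound on $\kappa$ is automatic for even log-concave densities, such as the centered Gaussian, Laplace and elastic net weighting functions. By Anderson's inequality [12], such a density gives no translate of the ball $\mathcal B=\{\|\theta\|\le\sqrt n\}$ more mass than $\mathcal B$ itself. With $R=\sqrt n$, it follows that, for every $\eta$,
$$
\kappa(\eta)\le\sum_{k\in\mathbb Z^n}\ \sup_{\theta\in\mathcal B+k}e^{-c\|\theta\|^2}<\infty .
$$

### C. XMSE of regularized estimators using the scaled EB, SURE and GCV criteria

Let $\pi(\cdot|\eta)$ be the density of $\mathcal N(0,P)$ with $P=P(\eta)$, so that $g(\theta,\eta)=-CP^{-1}\theta$. Put $\Lambda=\Phi P\Phi^\top+\sigma^2I_N$ and $H=\Phi P\Phi^\top\Lambda^{-1}$. For $\alpha>0$, the criteria studied in [3] are
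$$
\begin{aligned}
\mathscr F_{\rm EB}&=Y^\top\Lambda^{-1}Y+\alpha\log\det\Lambda,\\
\mathscr F_{\rm SURE}&=\|Y-HY\|^2+2\alpha\sigma^2\operatorname{Tr}H,\\
\mathscr F_{\rm GCV}&=\|Y-HY\|^2\,\psi(\operatorname{Tr}H/N),\qquad \psi(u)=1-\alpha+\alpha(1-u)^{-2}.
\end{aligned}
$$
Their limiting forms are
$$
W(\theta,\eta)=\begin{cases}\theta^\top P^{-1}\theta+\alpha\log\det P&\text{for EB},\\ \theta^\top P^{-1}CP^{-1}\theta-2\alpha\operatorname{Tr}(CP^{-1})&\text{for SURE and GCV}.\end{cases}
$$
The GCV minimizer depends on $s=\|Y-\Phi X\|^2/N$ as well as on $X$. For it, $\eta_N$ denotes the value at $X=\theta_0$, $s=\sigma^2$.

**Corollary 1.1.** Let Assumptions 1–2 hold. Let $P$ be continuous and positive definite on a compact set $\mathcal D_\eta$, and twice continuously differentiable in its interior. Let $\hat\eta$ minimize one of the three criteria. Suppose that $W(\theta_0,\cdot)$ has a unique minimizer $\eta_\star$, which is interior and has a positive definite Hessian. Then (4) and all limits in Theorem 1 hold with
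$$
D=-\Big(\frac{\partial^2W}{\partial\eta\,\partial\eta^\top}\Big)^{-1}\frac{\partial^2W}{\partial\eta\,\partial\theta^\top}\bigg|_{(\theta_0,\eta_\star)} .
$$

## IV. Conclusion

An EB estimator differs from the ML estimator by $g_N/N$, and $g_N$ converges locally, with its first derivatives, to $C\nabla_\theta\log\pi$. The three XMSE components come from the value of this limit and its two partial derivatives. Under Assumptions 1–5, the only possible obstruction to the formula is the tail term $\tau_N$.

## Appendix A

Throughout, let
$$
w=\|Z\|+\sqrt N\min\{1,\|\hat\eta-\eta_N\|\}.
$$
By Assumption 5.2, $w$ is bounded in $L^q$. Since $r<1$, the definition of $A$ and Markov's inequality give
$$
A^c=\{\sqrt N<w/r\},\qquad \Pr(A^c)=O(N^{-q/2}). \tag{A.1}
$$

### A.1. Proof of Lemma 1

We use Jensen's inequality in the way that [13] does for normal mixtures. Let $Q(v)=Nv^\top C_N^{-1}v$. The vector $g_N/N$ is the posterior mean of $\theta-x$, and $e^{Q/4}$ is convex. Hence
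$$
e^{Q(g_N/N)/4}\le\frac{\int e^{-Q(\theta-x)/4}\pi(\theta|\eta)\,d\theta}{\int e^{-Q(\theta-x)/2}\pi(\theta|\eta)\,d\theta}\le\kappa(\eta)\,e^{KN(1+\|x\|^2)} .
$$
In the numerator we used $Q(\theta-x)/4\ge2c\|\theta-x\|^2\ge c\|\theta\|^2-2c\|x\|^2$. In the denominator we kept only $\|\theta\|\le R$. Taking logarithms gives $\|G\|^2\le KN^2(1+\|X\|^2)$. By the Cauchy–Schwarz inequality and (A.1) with $q=10$, we get $\tau_N\le KN^2\Pr(A^c)^{1/2}\to0$. ∎

### A.2. Proof of Theorem 1

*Step 1: Convergence of $g_N$.* Differentiating $\varphi_N$ in (1) gives Tweedie's formula,
$$
g_N=C_N\nabla_xm_N/m_N .
$$
Since $\pi$ is bounded away from zero on $U$, Item 1 follows from the quotient rule once we show that $\partial m_N\to\partial\pi$ uniformly on $U$ for each
$$
\partial\in\{1,\ \partial_{x_i},\ \partial_{\eta_k},\ \partial_{x_j}\partial_{x_i},\ \partial_{\eta_k}\partial_{x_i}\}.
$$
Take a smooth function $0\le\chi(\theta)\le1$ with compact support in $\Theta$ that equals $1$ for $\|\theta-\theta_0\|\le3r$. Split
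$$
m_N=\varphi_N*(\chi\pi)+\varphi_N*((1-\chi)\pi).
$$
Applying $\partial$ to the first term gives $\varphi_N*\partial(\chi\pi)$. This tends to $\partial\pi$ uniformly on $U$, because $\varphi_N$ concentrates at $0$ and $\partial(\chi\pi)$ is bounded and uniformly continuous for $\|\eta-\eta_\star\|\le2r$.

In the second term, $\|x-\theta_0\|\le2r$ and $\|\theta-\theta_0\|\ge3r$, so $\|x-\theta\|^2\ge\delta(1+\|\theta\|^2)$. There, $\varphi_N(x-\theta)$ and its first two derivatives are bounded by $Ke^{-\delta N(1+\|\theta\|^2)}$. By Assumption 4.2 we may apply $\partial$ under the integral sign, and the result is $O(e^{-\delta N})$ uniformly on $U$. This proves Item 1.

*Step 2: Linearization.* Put $J=B_\theta+B_\eta D$ and $b_N=g_N(\theta_0,\eta_N)$, so that $b_N\to b$. Define $\rho$ by
$$
G1_A=b_N+(JZ+\rho)/\sqrt N. \tag{A.2}
$$
We claim that $\rho\to0$ in $L^2$. On $A$, the segment from $(\theta_0,\eta_N)$ to $(X,\hat\eta)$ lies in $U$, and
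$$
\sqrt N(G-b_N)=\overline{g_N'}\begin{bmatrix}Z\\ \sqrt N(\hat\eta-\eta_N)\end{bmatrix},
$$
where $\overline{g_N'}$ is the average of $g_N'$ over the segment. By Step 1, this average is bounded and tends to $[B_\theta\ \ B_\eta]$ in probability. Thus $\|\rho\|\le Kw$ on $A$, and Assumption 5.1 with $\Pr(A)\to1$ gives $\rho\to0$ in probability. On $A^c$ we have $\rho=-\sqrt Nb_N-JZ$, so again $\|\rho\|\le Kw$, by (A.1). Since $q>2$, $w^2$ is uniformly integrable, and the claim follows.

Because $\mathbb EZ=0$, (A.2) now gives
$$
G1_A\to b\ \text{ in }L^2,\qquad \sqrt N\,\mathbb E[GZ^\top1_A]=JC_N+\mathbb E[\rho Z^\top]\to JC. \tag{A.3}
$$
If $\tau_N=\infty$, then $\Delta_N=\infty$. Otherwise, (A.1) and the Cauchy–Schwarz inequality give
$$
\sqrt N\,\mathbb E\big[\|G\|\|Z\|1_{A^c}\big]\le\frac{\sqrt{\tau_N}}r\,\big(\mathbb E[w^2\|Z\|^21_{A^c}]\big)^{1/2}=o(1)\sqrt{\tau_N}. \tag{A.4}
$$
The last equality holds because $Z$ has bounded moments of all orders, so that $w^2\|Z\|^2$ is uniformly integrable by Hölder's inequality. Inserting (A.3)–(A.4) in (2) and using $\sqrt{\tau_N}\le1+\tau_N$, we obtain
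$$
\Delta_N=\|b\|^2+2\operatorname{Tr}(JC)+(1+o(1))\,\tau_N+o(1).
$$
Hence (4) holds if and only if $\tau_N\to0$. In that case, (A.3)–(A.4) also give
$$
G\to b\ \text{ in }L^2,\qquad \sqrt N\,\mathbb E[GZ^\top]\to(B_\theta+B_\eta D)C. \tag{A.5}
$$

*Step 3: The components.* The constant estimator $\eta_N$ satisfies Assumptions 3 and 5 with $D=0$ and every $q$. By Assumption 4, $\kappa(\eta_N)$ is bounded for $R=\|\theta_0\|+1$, so its tail term tends to zero by Lemma 1. Thus (A.5) applies to it:
$$
G_0\to b\ \text{ in }L^2,\qquad \sqrt N\,\mathbb E[G_0Z^\top]\to B_\theta C. \tag{A.6}
$$
Substituting (A.6) in (3) gives Item 2. Substituting (A.5) as well gives the rest of Item 3. ∎

### A.3. Proof of Corollary 1.1

Assumption 4 holds because $\pi+\|\nabla_\eta\pi\|\le K(1+\|\theta\|^2)$ near $\eta_\star$, and $\kappa$ is bounded by compactness. It remains to examine $\hat\eta$. Put
$$
t=1/N,\quad M=C_N,\quad S=P+tM,\quad a=X^\top S^{-1}MS^{-1}X,\quad d=\operatorname{Tr}(MS^{-1}).
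$$
The matrix inversion lemma gives $H=\Phi PS^{-1}(\Phi^\top\Phi)^{-1}\Phi^\top$. Therefore $\|Y-HY\|^2=s/t+\sigma^2ta$ and $\operatorname{Tr}H=n-td$. Up to positive factors and additive terms free of $\eta$, the three criteria are
$$
X^\top S^{-1}X+\alpha\log\det S,\qquad a-2\alpha d,\qquad
a\,\psi(tn-t^2d)-\frac{sd}{\sigma^2}\int_0^1\psi'(tn-ut^2d)\,du .
$$
Each is a fixed function of $\eta$ and $\lambda=(X,s,t,M)$, and it equals $W(X,\eta)$ when $(s,t,M)=(\sigma^2,0,C)$. For $\lambda$ near $\lambda_\star=(\theta_0,\sigma^2,0,C)$, it is jointly continuous, and twice continuously differentiable when $\eta$ is interior.

By compactness and uniqueness, its minimizers tend to $\eta_\star$ as $\lambda\to\lambda_\star$. The implicit function theorem then shows that, near $\lambda_\star$, the minimizer is a continuously differentiable function $h(\lambda)$ with $\partial_Xh(\lambda_\star)=D$. Moreover, $\eta_N=h(\theta_0,\sigma^2,1/N,C_N)\to\eta_\star$.

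Let $\zeta=\sqrt N(s-\sigma^2)$ and $v=\partial_sh(\lambda_\star)$. The variable $Ns/\sigma^2$ is $\chi^2_{N-n}$-distributed and independent of $X$. So $\zeta$ is independent of $Z$ and has bounded moments of all orders. Consequently,
$$
\sqrt N\min\{1,\|\hat\eta-\eta_N\|\}\le K(\|Z\|+|\zeta|),\qquad
\sqrt N(\hat\eta-\eta_N)=DZ+v\zeta+o_p(1).
$$
For EB and SURE we have $v=0$, so Lemma 1 and Theorem 1 apply directly.

For GCV, note that Sections A.1–A.2 use Assumption 3 only through $\eta_N\to\eta_\star$, and never use that $\hat\eta$ is a function of $X$ alone. The only change is that $JZ$ becomes $JZ+B_\eta v\zeta$ in (A.2), with $\|\rho\|\le K(w+|\zeta|)$. Since $\mathbb E[\zeta Z^\top]=0$, (A.3) and everything after it remain valid. ∎
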